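# The Sublinear Rates of the Partial First-Order Affine-Scaling Method Are Sharp

Claude

*Autonomous unpublished manuscript*

**Abstract** We construct convex quadratic programs with four variables and nine constraints on which the partial first-order affine-scaling method attains the sublinear bounds of Gu and Yuan. For a scaling exponent $\frac12\le\gamma<1$, the distance from the iterates to their limit has exact order $t^{-(1-\gamma)/(2\gamma)}$. For $\gamma=1$ it has exact order $1/\log t$. This holds for all Armijo parameters and for truncated exact line search, from almost every initial point in a level set. The cause is the switching of the working set. We also prove that, on convex quadratic programs satisfying the assumptions of Gu and Yuan, the Armijo iterates converge for every $\gamma\ge\frac12$.

**Keywords** Affine scaling, constraint reduction, quadratic programming, lower bound

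**MR(2010) Subject Classification** 65K05, 90C20, 90C51

## 1 Introduction

Affine-scaling (AS) methods move along the steepest descent direction in a metric defined by the current slacks. We study them on the problem

$$\min_{x\in\mathbb R^m} f(x)=\tfrac12x^TQx+c^Tx,\qquad \text{s.t. } A^Tx\le b, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has rank $m$.

The AS method goes back to Dikin [5]. Tseng et al. [10] introduced a scaling exponent $\gamma$ into the first-order method, and obtained sublinear rates and convergence results for the iterates when $f$ is quadratic. Bomze et al. [3] extended the rate of the function values to more general barriers. These methods use every constraint. Tits et al. [9] reduced the cost of primal-dual AS for linear programming by using only the $M$ most nearly active constraints.

Gu and Yuan [6] combined the two ideas. Their partial first-order AS method has the direction

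$$d^t=-\Big[\sum_{j\in I^t}(s_j^t)^{-2\gamma}A_jA_j^T\Big]^{-1}\nabla f(x^t), \tag{1.2}$$

where $s^t=b-A^Tx^t$ and the working set $I^t$ indexes the $M$ smallest slacks. With Armijo stepsizes, and under nondegeneracy, rank and boundedness assumptions, they proved [6, Theorem 4.1] that

$$f(x^t)-\lim_kf(x^k)=O(t^{-\omega}),\quad \omega=\frac1{\max\{\gamma,2\gamma-1\}},\qquad \gamma\ge\tfrac12, \tag{1.3}$$

$$\|x^t-\bar x\|=O\big(t^{-\frac{1-\gamma}{2\gamma}}\big)\ \text{ for some }\bar x,\qquad \tfrac12\le\gamma<1. \tag{1.4}$$

They also proved linear convergence when $\gamma=\frac12$ and strict complementarity holds.

The bound (1.4) comes from adding up the lengths of all later steps. It allows for no cancellation between zigzagging steps, so one may expect it to be pessimistic. We know of no earlier improvement or matching lower bound for this method.

In this paper, we show that neither (1.3) nor (1.4) can be improved, even for convex $f$. In our example the forward and backward steps of a zigzag use different working sets, and a fixed fraction of their length becomes a drift along the optimal face. At Dikin's exponent $\gamma=1$ the error is of order $1/\log t$, while the Armijo method with all constraints has error $O(t^{-1/2})$ on the same problem. Oscillation is known to move gradient methods along a manifold of minimizers when the Hessian varies on it (see [2, 4]). Here the Hessian is constant, and the drift comes from the selection rule.

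Section 2 recalls the method, and Section 3 gives the example and its exact rates. Section 4 treats general convex quadratic programs under the assumptions of [6]. There we prove that the iterates converge also for $\gamma\ge1$, and we find the sharp rates under strict complementarity for $\frac12<\gamma<1$. Section 5 concludes.

**Preliminaries** From now on $Q$ is positive semidefinite. $A_j$ is the $j$-th column of $A$, $g^t=\nabla f(x^t)$, $\Lambda=\{x\mid A^Tx\le b\}$, $\Lambda^0=\{x\in\Lambda\mid f(x)\le f(x^0)\}$ and $f^*=\min_\Lambda f$. The letters $C$ and $\kappa$ denote positive constants independent of $t$, which may change from line to line. We write $a^t\asymp b^t$ if $\kappa b^t\le a^t\le Cb^t$ for all large $t$.

## 2 The Method and Its Stepsizes

The assumptions of [6] are as follows.

**Assumption 2.1** The normals of the active constraints are linearly independent at each point of $\Lambda$. The columns $A_j$, $j\in I^t$, span $\mathbb R^m$ for each $t$. The set $\Lambda^0$ is bounded.

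Define the largest feasible stepsize and the minimizing stepsize by

$$\alpha^t_{\max}=\sup\{\alpha\mid x^t+\alpha d^t\in\Lambda\},\qquad \alpha_*^t=\frac{-(g^t)^Td^t}{(d^t)^TQd^t}\in(0,\infty].$$

**Algorithm 2.2** *Partial first-order AS method with a general stepsize.*

**Step 0** *Take an interior point $x^0$, $m\le M\le n$, $\gamma\ge\frac12$, $0<\mu<1$, and $t=0$.*

**Step 1** *Select $I^t$, breaking ties arbitrarily, and compute $d^t$ by* (1.2).

**Step 2** *Choose any $\alpha^t<\alpha^t_{\max}$ with*

$$\mu\min\{\alpha^t_{\max},\alpha^t_*\}\le\alpha^t\le(2-\mu)\alpha_*^t. \tag{2.1}$$

**Step 3** *Set $x^{t+1}=x^t+\alpha^td^t$, increase $t$ by one, and return to Step 1.*

We consider only infinite runs. The Armijo rule of [6] has parameters $\beta,\sigma_1,\sigma_2\in(0,1)$. It takes the largest $\alpha=\sigma_2\beta^k\alpha^t_{\max}$, $k=0,1,\dots$, with $f(x^t+\alpha d^t)\le f(x^t)+\sigma_1\alpha(g^t)^Td^t$. This test is equivalent to $\alpha\le2(1-\sigma_1)\alpha_*^t$, so (2.1) holds with $\mu=\min\{\sigma_2,2\sigma_1,2\beta(1-\sigma_1)\}$. The truncated exact rule $\alpha^t=\min\{\alpha_*^t,\sigma_2\alpha^t_{\max}\}$, used in the experiments of [6], also satisfies (2.1).

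Expanding $f$ along $d^t$ and using (2.1), we have, for $\delta=x^{t+1}-x^t$,

$$f(x^t)-f(x^{t+1})\ge\frac\mu2|(g^t)^T\delta|\ge\frac\mu4\delta^TQ\delta. \tag{2.2}$$

## 3 Lower Bounds When $f$ is Convex Quadratic

Let $p\in\{1,2\}$ and $x=(u,w,z)\in\mathbb R\times\mathbb R^2\times\mathbb R$. Our example is

$$\begin{aligned}\min\ &f(x)=\frac{u^p}{p}+\frac12\|w\|^2,\\ \text{s.t. }&u\ge0,\quad 0\le z\le1,\quad a_j^Tw-z\le R\quad(j=1,\dots,6),\end{aligned} \tag{3.1}$$

where

$$(a_1,\dots,a_6)=\begin{pmatrix}3&-3&5&-5&1&-1\\5&5&-1&-1&-3&-3\end{pmatrix}.$$

The constant $R\ge11$ is fixed in Lemma 3.2. The optimal set is the segment $u=0$, $w=0$, $0\le z\le1$, and $f^*=0$. We take $M=6$ and any interior point $x^0$ with

$$f(x^0)\le1,\qquad w^0\ne0. \tag{3.2}$$

We exclude the pair $(p,\gamma)=(1,\frac12)$, and set

$$\lambda=2\gamma+p-2>0,\qquad \nu=\frac{\gamma+p-1}{\lambda}=1+\frac{1-\gamma}{\lambda}.$$

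For a three-element set $J\subset\{1,\dots,6\}$, let $a_J=\sum_{j\in J}a_j$ and $G_J=\sum_{j\in J}a_ja_j^T$. Define

$$h(w)=\max_Ja_J^Tw,\qquad W_J=\{w\mid a_J^Tw=h(w)\}.$$

The normals are chosen so that no eigenvector of $G_J$ lies in $W_J$. This will prevent any stepsize from removing the component $w$.

**Lemma 3.1** *Suppose $W_J\ne\{0\}$. Then $W_J$ is a closed sector of angle less than $\pi/2$, the matrix $G_J$ is positive definite with condition number less than $1.8$, and $\det(w,G_Jw)\ne0$ for all nonzero $w\in W_J$.*

*Proof* Adding $w_2$ to the six numbers $a_j^Tw$ preserves their order. For the index pairs $(1,6)$, $(2,5)$ and $(3,4)$, the resulting values are

$$(3,-1)(w_1+2w_2),\qquad(3,-1)(2w_2-w_1),\qquad(5,-5)w_1.$$

If $w\neq0$, at most one pair vanishes. Hence $w\in W_J$ exactly when $J$ contains one index from each pair and these indices have nonnegative values. The reflection $w_1\mapsto-w_1$ permutes the normals and exchanges $a_3$ and $a_4$, so we may assume $3\in J$. There are three cases.

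| $J$ | $W_J$ | $(G_{11},G_{12},G_{22})$ | eigenvalues | $\det(w,G_Jw)$ |
|---|---|---|---|---|
| $\{1,2,3\}$ | $0\le w_1\le2w_2$ | $(43,-5,51)$ | $47\pm\sqrt{41}$ | $5w_2^2-5w_1^2+8w_1w_2$ |
| $\{1,3,5\}$ | $-w_1\le2w_2\le w_1$ | $(35,7,35)$ | $35\pm7$ | $7w_1^2-7w_2^2$ |
| $\{3,5,6\}$ | $0\le w_1\le-2w_2$ | $(27,-5,19)$ | $23\pm\sqrt{41}$ | $5w_2^2-5w_1^2-8w_1w_2$ |

The claims on angles and condition numbers follow from the table. In the first and third rows, the determinant is at least $5w_2^2-w_1^2\ge w_2^2>0$. In the second row it is at least $\frac{21}4w_1^2>0$. □

When $f(x)\le1$, we have $u\le\sqrt2$ and $|a_j^Tw|<9$. The slacks $s_j=R+z-a_j^Tw$ then lie in $(R-9,R+10)$ and exceed the slacks of the three bounds. So the working set consists of the three bounds and a set $J$ with $w\in W_J$. Its normals span $\mathbb R^4$.

The rest of Assumption 2.1 also holds. Clearly $\Lambda^0$ is bounded. The points $a_3,a_1,a_2,a_4,a_6,a_5$ are the consecutive vertices of a convex hexagon, and no three are collinear. Thus at most two satisfy $a_j^Tw=R+z>0$, and two such vectors are linearly independent. They remain independent together with the active bounds, which do not involve $w$.

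Let $q_j=s_j^{-2\gamma}$ and $\theta(z)=z^{-2\gamma}+(1-z)^{-2\gamma}$. Then (1.2) becomes

$$d_u=-u^{\lambda+1},\qquad d_w=-B^{-1}w,\qquad\Big(\theta(z)+\sum_{j\in J}q_j\Big)d_z=\sum_{j\in J}q_ja_j^Td_w, \tag{3.3}$$

where

$$B=\sum_{j\in J}q_ja_ja_j^T-\frac{\big(\sum_{j\in J}q_ja_j\big)\big(\sum_{j\in J}q_ja_j\big)^T}{\theta(z)+\sum_{j\in J}q_j}.$$

**Lemma 3.2** *There exist $R\ge11$ and $\varepsilon>0$, depending only on $\gamma$, such that at every interior point with $f(x)\le1$ the matrix $B$ has eigenvalues in $[\varepsilon,1/\varepsilon]$, its condition number is at most $1.8$, and*

$$\|w+\alpha d_w\|\ge\varepsilon\|w\|,\qquad\forall\alpha\in\mathbb R. \tag{3.4}$$

*Proof* As $R\to\infty$, $R^{2\gamma}q_j\to1$ uniformly in $x$. Since $\theta\ge1$, also $R^{2\gamma}B-G_J\to0$ uniformly. By Lemma 3.1 and compactness of the unit arcs of the sectors, a large fixed $R$ gives the eigenvalue bounds and $|\det(w,Bw)|\ge\kappa\|w\|^2$. For $w\ne0$, the distance from the origin to the line $w+\mathbb Rd_w$ is

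$$\frac{|\det(w,d_w)|}{\|d_w\|}=\frac{|\det(w,Bw)|}{\det B\,\|B^{-1}w\|}.$$

This proves (3.4), after decreasing $\varepsilon$ if necessary. □

We fix this $R$. With $\zeta=\min\{z,1-z\}$, it follows from (3.3) and $2\gamma\ge1$ that

$$|d_z|\le C\zeta^{2\gamma}\|w\|\le C\zeta\|w\|. \tag{3.5}$$

**Lemma 3.3** *We have $\alpha^t\asymp1$, $u^t\asymp t^{-1/\lambda}$ and $\|w^t\|\asymp t^{-\nu}$.*

*Proof* Let $\chi=u^{\gamma+p-1}$ and $r=\|w\|/\chi$. The sequence $\chi^t$ decreases, and $r^t>0$ by (3.2) and (3.4). From (3.3),

$$-g^Td=\chi^2+w^TB^{-1}w,\qquad d^TQd=(p-1)u^\lambda\chi^2+\|B^{-1}w\|^2.$$

Moreover, (3.3) and (3.5) give $1/\alpha_{\max}\le C(u^\lambda+\|w\|)$. Therefore (2.1) yields

$$\frac1\alpha\le C\big(u^\lambda+\|w\|+\min\{1,r^2\}\big),\qquad\alpha\le C(1+r^{-2}). \tag{3.6}$$

The first inequality gives $\inf\alpha^t>0$. By (2.2), $\sum_t[(\chi^t)^2+\|w^t\|^2]<\infty$, so $u^t\to0$ and $w^t\to0$.

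Using the first inequality again, we find $r_0>0$ such that, for large $t$, $r^t\le r_0$ implies $\alpha^t\|d_w^t\|\ge2\|w^t\|$. In that case $\|w^{t+1}\|\ge\|w^t\|$, and hence $r^{t+1}\ge r^t$. If $r^t>r_0$, then $r^{t+1}\ge\varepsilon r_0$ by (3.4). Thus $\inf r^t>0$, and the second inequality in (3.6) gives $\sup\alpha^t<\infty$.

Since $u^{t+1}=u^t(1-\alpha^t(u^t)^\lambda)$, we have

$$(u^{t+1})^{-\lambda}-(u^t)^{-\lambda}=\lambda\alpha^t(1+o(1))\asymp1.$$

Hence $u^t\asymp t^{-1/\lambda}$, $\chi^t\asymp t^{-\nu}$ and $\chi^{t+1}/\chi^t\to1$.

Finally, one step decreases $f$ by at least $\kappa\|w^t\|^2$, and decreases $u^p/p$ by at most $\alpha^t(\chi^t)^2$. So

$$\|w^{t+1}\|^2\le(1-2\kappa)\|w^t\|^2+C(\chi^t)^2.$$

Dividing by $(\chi^{t+1})^2$ shows that $r^t$ is bounded. Therefore $\|w^t\|\asymp\chi^t$. □

Let $J^t$ be the set $J$ used at iteration $t$. We measure how far the step leaves its sector by

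$$\ell^t=h(w^{t+1})-a_{J^t}^Tw^{t+1}\ge0.$$

This is a discrete analogue of the local time in Tanaka's formula.

**Lemma 3.4** *There exists an integer $N$ such that $\sum_{k=t}^{t+N-1}\ell^k\asymp t^{-\nu}$.*

*Proof* The upper bound follows from Lemma 3.3. For the lower bound, we distinguish two kinds of steps.

Suppose $(w^k)^Tw^{k+1}>0$. Then the smallest eigenvalue of $\alpha^kB^{-1}$ is less than $1$, so both eigenvalues lie in $[\kappa,1.8]$. It follows that $\|w^{k+1}\|\le\max\{1-\kappa,0.8\}\|w^k\|$. By Lemma 3.3, $\liminf_t\|w^{t+N}\|/\|w^t\|$ has a positive lower bound independent of $N$. Hence, for a large fixed $N$ and all large $t$, the steps $t,\dots,t+N-1$ cannot all be of this kind.

Suppose $(w^k)^Tw^{k+1}\le0$. The pairs of unit vectors $(v,v')$ with $v\in W_J$ and $v^Tv'\le0$ form a compact set. Since $W_J$ is acute, $v'\notin W_J$ for every such pair. So $h(v')-a_J^Tv'$ has a positive minimum on this set, and $\ell^k\ge\kappa\|w^{k+1}\|$. Lemma 3.3 completes the proof. □

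**Theorem 3.5** *Let $\gamma\ge\frac12$, $p\in\{1,2\}$, $\lambda=2\gamma+p-2>0$, and let $R$ be as in Lemma* 3.2. *Every run of Algorithm* 2.2 *on* (3.1)*, with $M=6$ and $x^0$ satisfying* (3.2)*, converges to an optimal point $\bar x$. Moreover, $f(x^t)-f^*\asymp t^{-p/\lambda}$ and*

$$\|x^t-\bar x\|\asymp\begin{cases}t^{-(1-\gamma)/\lambda},&\gamma<1,\\ 1/\log t,&\gamma=1,\\ t^{-(\gamma-1)/((2\gamma-1)\lambda)},&\gamma>1.\end{cases}$$

*Proof* By Lemma 3.3, $\|w^t\|^2\asymp(u^t)^{p+\lambda}$, so $f(x^t)\asymp(u^t)^p\asymp t^{-p/\lambda}$.

To follow $z^t$, define $\Psi$ on $(0,1)$ by

$$\Psi(\tfrac12)=0,\qquad\Psi'(z)=(R+z)^{2\gamma}\theta(z)+3.$$

Since $2\gamma\ge1$, $\Psi$ is an increasing diffeomorphism onto $\mathbb R$. Multiply the last equation of (3.3) by $\alpha^t(R+z^t)^{2\gamma}$. Using $(R+z)^{2\gamma}q_j=1+O(\|w\|)$, we obtain

$$\begin{aligned}\Psi'(z^t)(z^{t+1}-z^t)&=a_{J^t}^T(w^{t+1}-w^t)+O(\|w^t\|^2)\\&=h(w^{t+1})-h(w^t)-\ell^t+O(\|w^t\|^2).\end{aligned}$$

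By (3.5), $|z^{t+1}-z^t|\le\zeta^t/2$ for large $t$. Since $|\Psi''|\le C\zeta^{-2\gamma-1}$, replacing the left side by $\Psi(z^{t+1})-\Psi(z^t)$ introduces an error of at most $C(\zeta^t)^{2\gamma-1}\|w^t\|^2\le C\|w^t\|^2$. Thus $V^t=\Psi(z^t)-h(w^t)$ satisfies $V^t-V^{t+1}=\ell^t+O(t^{-2\nu})$. By Lemma 3.4,

$$|V^t-V^{t+1}|=O(t^{-\nu}),\qquad V^t-V^{t+N}\asymp t^{-\nu}. \tag{3.7}$$

If $\gamma<1$, then $\nu>1$. So $V^t$ has a finite limit $\bar V$, and $V^t-\bar V\asymp t^{1-\nu}$. Since $h(w^t)=O(t^{-\nu})$, the point $\bar z=\Psi^{-1}(\bar V)\in(0,1)$ satisfies $z^t-\bar z\asymp t^{1-\nu}=t^{-(1-\gamma)/\lambda}$.

If $\gamma\ge1$, then $\nu\le1$, and (3.7) gives $-\Psi(z^t)\asymp\sum_{k=1}^tk^{-\nu}\to\infty$. Hence $z^t\to\bar z=0$, and $-\Psi(z^t)\asymp(z^t)^{1-2\gamma}$. The sum has order $\log t$ when $\gamma=1$, and order $t^{(\gamma-1)/\lambda}$ when $\gamma>1$. This gives the stated orders for $z^t$.

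In every case, $u^t+\|w^t\|=o(z^t-\bar z)$ by Lemma 3.3. The result follows with $\bar x=(0,0,\bar z)$. □

**Corollary 3.6** *For every choice of the Armijo parameters, the orders in* (1.3) *and* (1.4) *are attained, throughout their ranges of $\gamma$, by convex quadratic programs satisfying Assumption* 2.1. *For $\frac12\le\gamma<1$, one run attains both.*

*Proof* Take $p=2$ if $\gamma\le1$, and $p=1$ if $\gamma>1$. □

The case $p=2$, $\gamma=\frac12$ also shows that strict complementarity cannot be dropped from the linear convergence result of [6].

**Remark 3.7** The same rates occur for all $M\ge6$ and $n\ge M+3$, including the choice $M=2m$ used in [6]. Add $M-6$ copies of $z\le2$, which are always selected, and $n-M-3$ copies of $z\le2R+1$, which are never selected. None of them is active on $\Lambda$. The function $\theta$ gains the smooth bounded term $(M-6)(2-z)^{-2\gamma}$, and the proofs are unchanged.

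## 4 Convergence of the Iterates

For $\gamma\ge1$ the path in Section 3 has infinite length, which suggests that the drift might destroy convergence in some other example. We show that this cannot happen on a convex quadratic program under the assumptions of [6]. The reason is that the drift must decrease the $M$-th smallest slack.

Consider any run of Algorithm 2.2 on (1.1) under Assumption 2.1. Let $\tau^t$ be the $M$-th smallest component of $s^t$, and let

$$\rho^t=\sqrt{f(x^t)-f^*},\qquad\|v\|_A=\|A^Tv\|_\infty,\qquad L=\{v\mid Qv=0,\ c^Tv=0\}.$$

The slacks and $\tau$ are $1$-Lipschitz in $\|\cdot\|_A$. Every gradient is orthogonal to $L$. So (1.2) gives, for $v\in L$ and $\xi=-A^Tv$,

$$\sum_{j\in I^k}\xi_j(s_j^k)^{-2\gamma}(s_j^{k+1}-s_j^k)=0. \tag{4.1}$$

For a fixed working set, this is a discrete form of the first integrals of Hessian gradient flows (cf. [1]).

We use Hoffman's bound [7]: the distance from a point to the solution set of a consistent system of linear equations and inequalities is at most a constant times the largest violation at that point. Only finitely many homogeneous systems occur below, so one constant serves for all. The next lemma adapts a step-length estimate of Tseng and Luo [11] for linear programming.

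**Lemma 4.1** *There exists $C_0$ such that, for all $t$ and all $i,l\ge t$,*

$$\|Q(x^l-x^i)\|+|c^T(x^l-x^i)|\le C_0\rho^t,\qquad\sum_{k\ge t}\|x^{k+1}-x^k\|_A^2\le(C_0\rho^t)^2.$$

*Proof* Let $\delta=x^l-x^i$ and $\hat x=(x^l+x^i)/2$. Since $f(x^l)-f(x^i)=c^T\delta+\hat x^TQ\delta$ and $\Lambda^0$ is bounded,

$$\|Q\delta\|+|c^T\delta|\le C\big(\sqrt{\delta^TQ\delta}+|f(x^l)-f(x^i)|\big). \tag{4.2}$$

From $f^*\le f(\hat x)=\frac12[f(x^i)+f(x^l)]-\frac18\delta^TQ\delta$ we get $\delta^TQ\delta\le8(\rho^t)^2$. As $\rho^t$ is bounded, the first claim follows.

Now let $\delta=x^{k+1}-x^k$. By (2.2), the right side of (4.2) is at most $C\sqrt{f(x^k)-f(x^{k+1})}$. Consider the system which requires $v\in L$ and, for $j\in I^k$, requires $A_j^Tv$ to be nonnegative, zero or nonpositive according as $A_j^T\delta$ is positive, zero or negative. By (4.1), any solution has $A_j^Tv=0$ for all $j\in I^k$, so $v=0$. Hoffman's bound at $\delta$ gives $\|\delta\|_A^2\le C[f(x^k)-f(x^{k+1})]$. Summing over $k$ proves the second claim. □

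We now fix $t$, write $\rho=\rho^t$, and consider only times at least $t$. All constants will be independent of $t$. The constraints nearly tied at the selection threshold form the set

$$E^k_K=\{j\mid|s_j^k-\tau^k|\le K\rho\}.$$

Call $K$ a *gap at time $i$* if no $s_j^i$ lies in $(K\rho,K^3\rho]$. There are only $n$ slacks, so for any $K_*>1$ and any $i$, one of the numbers

$$K_*,\ K_*^3,\ K_*^9,\ \dots,\ K_*^{3^n} \tag{4.3}$$

is a gap at time $i$.

**Lemma 4.2** *There exist $K_0\ge\max\{8,C_0\}$ and $C_1\ge1$ with the following property. Let $K\ge K_0$ be a gap at time $i$, and suppose $\|x^k-x^i\|_A\le2K^2\rho$ for $i\le k\le l$.*

(1) *If $I^k=I^i$ for $i\le k\le l$, then $\|x^l-x^i\|_A\le C_1K\rho$.*

(2) *If $E_K^i=E_{K^3}^i=E_K^l$, then $C_1^{-1}\|x^l-x^i\|_A\le\tau^i-\tau^l+2C_1K\rho$.*

*Proof* In case (1), let $P=I^i$ and $E=\emptyset$. In case (2), let $P=\{j\mid s_j^i<\tau^i-K^3\rho\}$ and $E=E_K^i$. Since $K^3-K>4K^2$, no slack outside $E$ meets a slack in $E$ during $[i,l]$. So in both cases $I^k$ consists of $P$ and the indices of the $M-|P|$ smallest slacks in $E$.

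Let $\phi$ be a primitive of $s^{-2\gamma}$. It is increasing and concave. Set $\Delta_j=s_j^l-s_j^i$ and

$$\pi_j=\sum_{k=i}^{l-1}\phi'(s_j^k)(s_j^{k+1}-s_j^k),\qquad\pi_E=\sum_{k=i}^{l-1}\sum_{j\in E\cap I^k}\phi'(s_j^k)(s_j^{k+1}-s_j^k).$$

Firstly, we show that $\pi_j$ has the sign of $\Delta_j$ when $|\Delta_j|>K\rho$. If $\Delta_j>0$, then $\pi_j\ge\phi(s_j^l)-\phi(s_j^i)>0$. If $\Delta_j<-K\rho$, then $s:=s_j^i>K\rho$, and so $s>K^3\rho$. Hence $s_j^k\ge s/2$ on $[i,l]$. Taylor's formula and Lemma 4.1 give

$$\pi_j\le\phi(s_j^l)-\phi(s)+\gamma(s/2)^{-2\gamma-1}C_0^2\rho^2\le s^{-2\gamma}\rho\big(-K+\gamma2^{2\gamma+1}C_0^2K^{-3}\big),$$

which is negative if $K_0$ is large.

Secondly, we show in case (2) that $\pi_E>0$ when $\tau^l-\tau^i>2K\rho$. We have

$$|\Delta_j-(\tau^l-\tau^i)|\le2K\rho,\qquad\forall j\in E, \tag{4.4}$$

so all these $\Delta_j$ are positive. Let $\Phi^k$ be the sum of the $M-|P|$ smallest values $\phi(s_j^k)$, $j\in E$. Then

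$$\Phi^{k+1}\le\sum_{j\in E\cap I^k}\phi(s_j^{k+1})\le\Phi^k+\sum_{j\in E\cap I^k}\phi'(s_j^k)(s_j^{k+1}-s_j^k).$$

Since $|P|<M$, it follows that $\pi_E\ge\Phi^l-\Phi^i>0$.

Now consider the following system in $v$, where $\xi=-A^Tv$:

- $v\in L$;
- for $j\in P$, $\xi_j=0$ if $|\Delta_j|\le K\rho$, and $\xi_j\operatorname{sign}\Delta_j\ge0$ otherwise;
- the $\xi_j$, $j\in E$, have a common value $\xi_E\ge0$, which is zero unless $\tau^l-\tau^i>2K\rho$.

For any solution, summing (4.1) gives $\sum_{j\in P}\xi_j\pi_j+\xi_E\pi_E=0$, the last term being absent in case (1). By the two sign properties, $\xi_j=0$ on $P\cup E\supseteq I^i$. Hence $v=0$.

Apply Hoffman's bound at $x^l-x^i$. By Lemma 4.1, the violation in case (1) is at most $K\rho$, which proves (1). In case (2), using also (4.4), we get

$$\|x^l-x^i\|_A\le C_1\big(K\rho+\max\{\tau^i-\tau^l,0\}\big).$$

If $\tau^i\ge\tau^l$, this implies (2). Otherwise $\tau^l-\tau^i\le\|x^l-x^i\|_A\le C_1K\rho$, and (2) follows again. □

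We join these local estimates by induction on the number of ties. The argument is similar in spirit to the use of strata by Lai and Song [8] for subgradient sequences.

**Theorem 4.3** *Let $f$ be convex quadratic. For any run of Algorithm* 2.2 *satisfying Assumption* 2.1*, there exist $\kappa,C>0$ such that*

$$\kappa\|x^l-x^t\|\le\tau^t-\tau^l+C\sqrt{f(x^t)-f^*},\qquad\forall l\ge t. \tag{4.5}$$

*Proof* We claim that for each $r=0,\dots,n$ there exist $\kappa_r\in(0,1]$ and $H_r>0$ such that, for $t\le i\le l$,

$$\kappa_r\|x^l-x^i\|_A\le\tau^i-\tau^l+H_r\rho\quad\text{if }|E^k_{H_r}|\le r\text{ for all }i<k<l. \tag{4.6}$$

The case $r=n$ gives (4.5). For $r=0$ the condition forces $l\le i+1$, and we take $\kappa_0=1$, $H_0=2C_0$.

Assume the claim for $r-1$. Let

$$\kappa'=\min\{\kappa_{r-1},C_1^{-1}\},\qquad K_*=\max\{K_0,4(H_{r-1}+C_1)/\kappa'\},\qquad H_r=K_*^{3^{n+1}}.$$

Suppose $i,l$ satisfy the condition in (4.6). Call $k\in(i,l)$ *tied* if $|E^k_{H_{r-1}}|\ge r$. At a tied time, $E^k_K$ is the same set of $r$ elements for all $K\in[H_{r-1},H_r]$.

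We divide $[i,l]$ into blocks, starting from $k_0=i$. If $[k_0,l]$ has no tied time, it is the last block, and the induction hypothesis applies to it. Otherwise, let $k_1$ be its first tied time, and choose a gap $K$ at time $k_1$ from (4.3). Let $k_3$ be the first time in $(k_1,l]$ with $\|x^{k_3}-x^{k_1}\|_A\ge K^2\rho$, or $k_3=l$ if there is none. Let $k_2$ be the last tied time in $[k_1,k_3]$. The block is $[k_0,k_3]$. If $k_3<l$, the next block starts at $k_3$.

Each step has length at most $C_0\rho$, so $\|x^k-x^{k_1}\|_A\le2K^2\rho$ on $[k_1,k_3]$. Hence $E_K^{k_2}\subseteq E_{K^3}^{k_1}=E_K^{k_1}$. These sets have $r$ elements each, so they coincide. We apply Lemma 4.2(2) on $[k_1,k_2]$, and the induction hypothesis on $[k_0,k_1]$ and $[k_2,k_3]$. Adding the three inequalities gives

$$\kappa'\big(\|x^{k_1}-x^{k_0}\|_A+\|x^{k_3}-x^{k_1}\|_A\big)\le\tau^{k_0}-\tau^{k_3}+2(H_{r-1}+C_1)K\rho.$$

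The last term is at most $\frac12\kappa'K^2\rho$. If $k_3<l$, it is therefore at most $\frac12\kappa'\|x^{k_3}-x^{k_1}\|_A$, and

$$\tfrac12\kappa'\|x^{k_3}-x^{k_0}\|_A\le\tau^{k_0}-\tau^{k_3}.$$

For the last block, the same inequality holds with $H_r\rho$ added on the right. Summing over the blocks proves (4.6) with $\kappa_r=\kappa'/2$. □

In the rest of this section we use the Armijo rule. For convex quadratic $f$ and under Assumption 2.1, [6, Theorems 3.13 and 4.1] state that all cluster points are optimal and that (1.3) holds. Thus $\rho^t=O(t^{-\omega/2})$.

**Theorem 4.4** *Let $f$ be convex quadratic and $\gamma\ge\frac12$, and suppose Assumption* 2.1 *holds. Then the Armijo iterates converge to an optimal point $\bar x$. If $I^t$ is eventually constant, then $\|x^t-\bar x\|=O(t^{-\omega/2})$.*

*Proof* By (4.5), $\limsup_l\tau^l\le\tau^t+C\rho^t$ for every $t$. Since $\rho^t\to0$, the bounded sequence $\tau^t$ converges. Then (4.5) shows that $\{x^t\}$ is a Cauchy sequence.

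Suppose $I^k$ is constant for $k\ge t$. Choose a gap $K$ at time $t$ from (4.3), with $K_*=K_0+C_1$. If $l>t$ were the first time with $\|x^l-x^t\|_A\ge K^2\rho^t$, then Lemma 4.2(1) would give $K\le C_1$. This is impossible, so $\|\bar x-x^t\|_A\le K^2\rho^t\le C\rho^t$. □

Finally we consider strict complementarity. Let $y_j^t=-(s_j^t)^{-2\gamma}A_j^Td^t$ for $j\in I^t$, and $y_j^t=0$ otherwise, so that $g^t=Ay^t$. By [6, Theorems 3.7 and 3.13], $y^t$ converges to the multiplier $\bar y\le0$ at $\bar x$. By [6, Lemma 3.5], $\inf\alpha^t_{\max}>0$.

**Theorem 4.5** *In the setting of Theorem* 4.4*, suppose that $\frac12<\gamma<1$ and that $\bar y_j<0$ for every constraint active at $\bar x$. Then*

$$f(x^t)-f^*=O\big(t^{-\frac1{2\gamma-1}}\big),\qquad\|x^t-\bar x\|=O\big(t^{-\frac{1-\gamma}{2\gamma-1}}\big).$$

*Both orders are attained by* (3.1) *with $p=1$.*

*Proof* Let $J$ be the active set at $\bar x$, and let $\eta_j=s_j^\gamma y_j$, so that $\|\eta\|^2=-g^Td$. Let $\hat x$ be the projection of $x^t$ onto the affine set

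$$\{x\mid Q(x-\bar x)=0,\ A_j^Tx=b_j\ \ \forall j\in J\},$$

on which $f=f^*$. Since

$$(\rho^t)^2=\tfrac12(x^t-\bar x)^TQ(x^t-\bar x)+\sum_{j\in J}|\bar y_j|s_j^t,$$

we have $\|x^t-\hat x\|\le C\rho^t$. For large $t$, $s_j^t\le C\|\eta^t\|^{1/\gamma}$ when $j\in J$, and $|y_j^t|\le C\|\eta^t\|$ when $j\notin J$. By convexity,

$$(\rho^t)^2\le(y^t)^TA^T(x^t-\hat x)\le C\|\eta^t\|^{1/\gamma}+C\|\eta^t\|\rho^t.$$

As $\eta^t$ is bounded and $1/\gamma<2$, this implies $(\rho^t)^2\le C\|\eta^t\|^{1/\gamma}$.

Assumption 2.1 gives $\|d^t\|\le C\|\eta^t\|$. So $\inf\alpha_*^t>0$, and hence $\inf\alpha^t>0$. By (2.2), $F^t=(\rho^t)^2$ satisfies $F^t-F^{t+1}\ge\kappa(F^t)^{2\gamma}$ for large $t$. Then $(F^{t+1})^{1-2\gamma}-(F^t)^{1-2\gamma}\ge(2\gamma-1)\kappa$, which proves the first bound.

By Lemma 4.1 and the Cauchy–Schwarz inequality,

$$\|x^{2t}-x^t\|\le C\sqrt t\,\rho^t=O\big(t^{-\frac{1-\gamma}{2\gamma-1}}\big).$$

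Summing over $t,2t,4t,\dots$ proves the second bound.

In (3.1) with $p=1$ and $\gamma<1$, we found $0<\bar z<1$. The only active constraint at $\bar x$ is $u\ge0$, with multiplier $-1$. So strict complementarity holds, and Theorem 3.5 gives both orders. □

## 5 Conclusion

The sublinear bounds of Gu and Yuan have the exact worst-case orders, and neither convexity nor any line search satisfying (2.1) improves them. Table 1 compares the full and partial methods on one problem, for the three exponents tested in [6]. Its entries follow from Theorems 3.5 and 4.4.

| $\gamma$ | $0.6$ | $0.8$ | $1$ |
|---|---|---|---|
| $M=9$, upper bound | $t^{-5/6}$ | $t^{-5/8}$ | $t^{-1/2}$ |
| $M=6$, exact order | $t^{-1/3}$ | $t^{-1/8}$ | $1/\log t$ |

Table 1 Order of $\|x^t-\bar x\|$ on (3.1) with $p=2$, Armijo stepsizes and initial points satisfying (3.2)

The slow motion is along the optimal face, and the distance to that face is of order $t^{-1/(2\gamma)}$ when $p=2$ and $M=6$. By Theorem 4.4, an error of larger order than $t^{-\omega/2}$ on a convex quadratic program requires infinitely many changes of the working set, and hence a tie between the $M$-th and $(M+1)$-th smallest slacks at the limit. For $\gamma\ge1$ we have proved convergence and lower bounds for the iterates, but we have not determined their worst-case order.
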